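# How Many Measurements Does a Greedy Algorithm Need When It Cuts at a Gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Orthogonal Matching Pursuit (AMOP) sorts the correlations of the residual and accepts every atom that precedes a large relative gap. We ask how far a sparse signal can mislead this rule, and answer up to constant factors for wide Gaussian matrices. Suppose the usual $Cs\log N$ measurements are available and at most $2s$ atoms are accepted per iteration. To recover all $s$-sparse signals, the published algorithm needs order $s^2/\log s$ measurements. If its threshold may decrease without limit, it needs order $s^{3/2}/\sqrt{\log s}$. Both orders are also sufficient. If it accepts a single atom whenever it finds no gap, the usual number is enough. These are three cases of one formula, valid for every cap and every threshold floor up to $1/2$. The positive results are stable under white noise.

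## I. Introduction

Sparse recovery asks for an $s$-sparse vector $x\in\mathbb R^N$, given $m\ll N$ measurements $y=\Phi x$. A guarantee is *uniform* if one matrix works for all such vectors. For Gaussian $\Phi$, order $s\log N$ measurements give a uniform guarantee for CoSaMP [2], and for Orthogonal Matching Pursuit (OMP) run for $O(s)$ iterations [3].

OMP accepts one column, or atom, per iteration. Its variants that accept $K$ atoms are analyzed by Xu [4] and by Wang, Kwon, Li and Shim [5]. For large $K$, both analyses allow about $sK$ selected atoms. In [4] the spark must exceed this number. The stable recovery theorem of [5] assumes a restricted isometry property of that order, which costs a further logarithmic factor.

Zhang, Li and Meng [1] proposed to let the data choose the number of atoms. Their algorithm AMOP cuts the sorted correlations at a large relative gap, subject to a cap $K$. They announce a uniform guarantee, but the proposition they prove restricts the dynamic range of $x$. Wang and Yin [6] use a related "first significant jump" rule, for which they obtain no global guarantee. We know of no earlier bound on the number of false atoms that a gap rule accepts, beyond $K$ per iteration.

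We determine the sample size at which such rules become uniformly correct. The main tool is a budget: over a whole run, the sum of

$$(\text{weakly correlated false atoms accepted})\times(\text{relative gap at the cut})$$

is $O(s)$, simultaneously for all signals. For AMOP with no threshold floor, this reduces the count $sK$ to $O\big(s+s\sqrt{K/\log(s+K)}\big)$. In the other direction, we show that a signal can spend its support on forging gaps among false atoms, and that the resulting bounds match. In these examples recovery fails outright. By contrast, the negative results of [7] concern wrong selections from which OMP may later recover.

The proofs borrow three ideas. Independence of unused Gaussian columns is the basis of the analysis of Tropp and Gilbert [8]. Weighting a spacing by its rank comes from Rényi [9]. Comparing a random model with a planted one through a second moment is known as quiet planting [10], [11].

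Section II describes the algorithms and the answer. Section III contains the proofs. Section IV discusses practical consequences and limitations, and Section V concludes.

## II. Description of the Algorithms

### A. Motivation

A gap is meant to mark the boundary between true and false atoms. A signal can upset this in two ways. It can *hide* the boundary, by making its own correlations descend in a fine staircase. It can also *forge* a boundary further down, by choosing its support so that an interval of false correlations is empty. Both use up nonzero entries, and their cost determines the answer.

### B. Gap Pursuit

Let $\phi_j$ be the columns of $\Phi$. Let $P_\Omega^\perp$ project onto the orthogonal complement of the columns indexed by $\Omega$.

**Algorithm 1 (Gap pursuit).** The parameters are a cap $K\ge1$, a floor $\theta\in[0,1/2]$, a constant $\kappa\in(0,1]$, a default $k_0\in\{1,K\}$ and a tolerance $\epsilon\ge0$.

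1. Set $\Omega=\emptyset$ and $r=y$.
2. If $\|r\|\le\epsilon$, stop and output the least squares solution $\hat x$ on $\Omega$.
3. Sort the *correlations* $|\langle\phi_j,r\rangle|/\|r\|$, $j\notin\Omega$, as $u_1\ge u_2\ge\cdots$. Put $g(k)=1-u_{k+1}/u_k$ and $g^*=\max_{k\le K}g(k)$.
4. If $g^*>\theta$, choose any $k\le K$ with $g(k)>\theta$ and $g(k)\ge\kappa g^*$. Otherwise set $k=k_0$.
5. Add the first $k$ atoms to $\Omega$, set $r=P_\Omega^\perp y$, and return to step 2.

We read steps 4 and 5 of [1] as follows, with the sign of the difference corrected. AMOP takes the first gap exceeding $T\beta$, where $T\in(0,1)$ and initially $\beta=1$. While there is none within the cap, it multiplies $\beta$ by $0.9$. If there is still none once $\beta<0.1$, it takes $K$ atoms. This is Algorithm 1 with $\theta=0.9^{22}T$, $\kappa=\min(T,0.9)$ and $k_0=K$. Deleting the test $\beta<0.1$ gives $\theta=0$.

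Put $\ell=\log N$ and $L=\log(s+K)$, and define

$$
\bar\theta=\max\{\theta,\sqrt{L/K}\},\qquad
w=\begin{cases}1/\bar\theta,&k_0=1,\\ K\bar\theta/L,&k_0=K.\end{cases}
$$

Throughout, $\Phi$ has independent $\mathcal N(0,1)$ entries and

$$
N\ge m^{10},\qquad m\ge C(s+K)\ell. \tag{1}
$$

**Under (1), order $sw$ measurements are necessary and sufficient for uniform recovery** (Propositions 3 and 5). For $K=2s$ and large $s$, this gives the following table.

| Rule | Order of $sw$ |
|---|---|
| Fixed $\theta>0$, $k_0=K$ (published AMOP) | $s^2/\log s$ |
| $\theta=0$ (no floor) | $s^{3/2}/\sqrt{\log s}$ |
| Fixed $\theta>0$, $k_0=1$ | $s$, so (1) suffices |

## III. Theoretical Analysis of Recovery Performance

Constants depend only on $\kappa$. The constant $C$ is sufficiently large and $c$ is sufficiently small. In particular, (1) makes $N$ large. Fix $\delta=1/100$. A matrix $B$ with $n$ rows is *well conditioned* if the spectrum of $B^TB/n$ lies in $[1-\delta,1+\delta]$.

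Besides Chernoff's bound we use two standard facts. First, for standard normal $Z$, the tail $Q(v)=\Pr(|Z|\ge v)$ satisfies

$$
Q(v)\le e^{-v^2/2},\qquad v\le -Q'(v)/Q(v)\le v+1\qquad(v\ge1). \tag{2}
$$

Second, the singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+v$ of $\sqrt n$ with probability at least $1-2e^{-v^2/2}$ [12].

### A. Energy of the Strong Atoms

Let $y=\Phi x+\sigma\phi_0$, where $\sigma\ge0$ and $\phi_0$ is standard Gaussian and independent of $\Phi$. Call $(x,\sigma,\epsilon)$ *admissible* if $x$ is $s$-sparse and $\epsilon\ge200\|\sigma\phi_0\|$. We treat $\phi_0$ as an extra column that cannot be selected, and put $x_0=\sigma$. Let $S$ be the support of this extended vector. Atoms outside $S$ are *false*.

A *ranked run* is a run of Algorithm 1 in which step 4 may choose any $k\in\{1,\dots,K\}$. Let $\Omega_i$ be the selected set after $i$ iterations. Put $r_i=P^\perp_{\Omega_{i-1}}y$ and $e_i=r_i/\|r_i\|$. Let $g_i$ be the gap at the cut made in iteration $i$.

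An atom is *strong* in an iteration if its correlation is at least $H=7\sqrt\ell$, and *weak* otherwise. Iteration $i$ selects $p_i$ strong false atoms and $q_i$ weak false atoms. It is *wasteful* if $q_i>0$.

**Proposition 1.** *Suppose a ranked run with admissible data executes iteration $i$, and $\Phi_{S\cup\Omega_{i-1}}$ is well conditioned. Then*

$$
\sum_{j\in S\setminus\{0\}}\langle\phi_j,e_i\rangle^2\ge m/2, \tag{3}
$$

*and the iteration selects a strong atom. If it is wasteful, then $\|r_{i+1}\|\le\|r_i\|/25$.*

*Proof.* Put $F=S\setminus\Omega_{i-1}$, $z=x_F$ and $B=P^\perp_{\Omega_{i-1}}\Phi_F$, so that $r_i=Bz$. The matrix $B^TB$ is a Schur complement of the Gram matrix of $\Phi_{S\cup\Omega_{i-1}}$. Hence $B$ is well conditioned, and

$$
\|\Phi_F^Tr_i-mz\|\le\delta m\|z\|. \tag{4}
$$

Since $\|r_i\|>200\|\sigma\phi_0\|$, we have $\sigma\le\delta\|z\|$. Thus $\|\Phi^T_{F\setminus\{0\}}r_i\|\ge(1-2\delta)m\|z\|$, which gives (3). It follows that $u_1^2\ge m/(2s)\ge H^2$.

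In a wasteful iteration every atom of $F'=F\setminus(\Omega_i\cup\{0\})$ is weak. So $\|\Phi_{F'}^Tr_i\|\le\sqrt sH\|r_i\|\le\delta m\|z\|$, and (4) gives $\|x_{F'}\|\le2\delta\|z\|$. Therefore $\|x_{S\setminus\Omega_i}\|\le3\delta\|z\|$ and $\|r_{i+1}\|\le4\delta\|r_i\|$. ∎

### B. The Budget of Gaps

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds with probability $1-O(1/N)$. For all admissible data, every ranked run, and every $t\ge0$ with $|\Omega_t|\le c_0m$:*

*(a) $\Phi_{S\cup\Omega_t}$ is well conditioned;*

*(b) $\sum_{i\le t}p_i\le s$;*

*(c) $\sum_{i\le t}q_ig_i\le14s$.*

Part (a) is not a restricted isometry statement, since it concerns sets of size proportional to $m$.

*Proof.* We encode a first violation by a discrete pattern, and then bound the expected number of realizations of each pattern.

*Step 1: two uniform events.* Put $\tau_0=\sqrt{1.6\,\ell}$. With probability $1-O(1/N)$, all columns have norm at most $2\sqrt m$, and every unit vector has correlation at least $\tau_0$ with more than $m$ atoms.

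For the second claim, take a $1/N$-net of the sphere with at most $(3N)^m$ points. At each point, the number of correlations above $\tau_0+1$ is binomial with mean at least $N^{0.15}$. It is at most $m$ with probability at most $\exp(-N^{0.15}/8)$. A union bound applies because $m\le N^{0.1}$. We assume both events in Steps 2 and 3.

*Step 2: rounding a first violation.* Let $t$ be the first time at which one of (a)–(c) fails in some run, with $|\Omega_t|\le c_0m$. Proposition 1 applies to iterations $1,\dots,t$. Each selects a strong atom, so (b) at time $t-1$ gives $t\le2s+1$.

Order the nonzero entries of the extended vector $x$ by decreasing magnitude. Define $x'$ with the same support and signs, with first magnitude $1$, and with each ratio of consecutive magnitudes rounded up to a multiple of $N^{-2}$. There are at most $N^{8s}$ possible vectors $x'$.

For nonempty $F\subset S$, scale $x_F$ and $x'_F$ to have largest magnitude $1$. They then differ by at most $2sN^{-2}$ in each entry, since each magnitude is a product of at most $2s$ ratios in $(0,1]$. Put

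$$
e_i'=P^\perp_{\Omega_{i-1}}\Phi x'\big/\|P^\perp_{\Omega_{i-1}}\Phi x'\|, \tag{5}
$$

where $\Phi x'$ includes the column $\phi_0$. The matrix $B$ of Proposition 1 is well conditioned, so $\|e_i-e_i'\|\le3(2s)^{3/2}N^{-2}$. Replacing $e_i$ by $e_i'$ therefore changes each correlation by at most $1/N$.

In a wasteful iteration $i$ with cut $k$, we have $\tau_0\le u_{k+1}\le u_k<H$. Choose multiples $a_i,b_i$ of $1/N$ such that $u_k-a_i$ and $b_i-u_{k+1}$ lie in $[1/N,2/N]$. Then

$$
a_i\in[1,H],\qquad b_i\in[\tau_0,2H],\qquad a_i-b_i\ge\tau_0g_i-4/N\ge-4/N. \tag{6}
$$

Let $I_i$ and $J_i$ be the sets of strong and weak false atoms selected in iteration $i$. The following hold.

- **(R1)** $|\langle\phi_j,e_i'\rangle|$ is at least $H-1$ for $j\in I_i$, and at least $a_i$ for $j\in J_i$.
- **(R2)** $|\langle\phi_j,e_i'\rangle|\le b_i$ for every wasteful $i$ and every atom $j\notin S\cup\Omega_t$.
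- **(R3)** For each wasteful $i$, the sum of $|\langle e_i',e_{i'}'\rangle|$ over wasteful $i'\ne i$ is at most $1/10$.

To check (R3), note that $\langle e_i,e_{i'}\rangle=\|r_{i'}\|/\|r_i\|$ for $i<i'$. By Proposition 1 the sum is at most $2\sum_{j\ge1}25^{-j}+2t/N\le 1/10$.

*Step 3: patterns.* A *pattern* records $x'$, $t$, the selection times of the true atoms, all $p_i$ and $q_i$, and the pairs $(a_i,b_i)$. We require (6), $p_i+q_i\le K$, a total of at most $c_0m$ selected atoms, and that $S$ is not exhausted before time $t$. The number of patterns is at most

$$
N^{8s}(2s+2)^{s+1}\big((K+1)^2(2HN)^2\big)^{3s}\le N^{19s}.
$$

A *realization* of a pattern is a choice of disjoint sets $I_i,J_i$ outside $S$, of the recorded sizes, such that (R1)–(R3) hold with $e_i'$ defined by (5). By Step 2, a first violation produces a realization.

*Step 4: expected number of realizations.* Fix a pattern and the sets $I_i,J_i$, and put $p=\sum p_i$. The vector $e_i'$ depends only on the columns in $S\cup\Omega_{i-1}$. Hence (R1) has probability exactly $Q(H-1)^p\prod_iQ(a_i)^{q_i}$.

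Condition on the columns in $S\cup\Omega_t$, and suppose (R3) holds. For jointly Gaussian standard variables with correlation at most $\rho$ in absolute value, considering $X\pm Y$ gives

$$
\Pr(|X|\ge v,\ |Y|\ge v)\le4e^{-v^2/(1+\rho)}. \tag{7}
$$

By Bonferroni's inequality, each remaining column violates (R2) with probability at least

$$\sum_iQ(b_i)-4t^2N^{-1.6/1.1}\ge\sum_iQ(b_i)-1/N.$$

At least $N'=N-m$ independent columns remain. So (R2) has conditional probability at most $\exp(1-N'\sum_iQ(b_i))$.

There are at most $N^p\prod_iN^{q_i}/q_i!$ choices of the sets. A Poisson probability is at most one, so

$$
\frac{(NQ(a))^q}{q!}e^{-N'Q(b)}\le\Big(\frac{N\,Q(a)}{N'\,Q(b)}\Big)^q.
$$

By (2) and (6), $Q(a_i)/Q(b_i)\le\exp(-\tau_0(a_i-b_i)_++12H/N)$. Since $\sum q_i\le m$, the expected number of realizations is at most

$$
O(1)\,\big(NQ(H-1)\big)^p\exp\Big(-\tau_0\sum_iq_i(a_i-b_i)_+\Big). \tag{8}
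$$

We have $NQ(H-1)\le N^{-21}$. If (b) fails, (8) is therefore $O(N^{-21s})$. If (c) fails, (6) gives $\sum q_i(a_i-b_i)_+\ge13.5\,s\tau_0$, and (8) is again $O(N^{-21s})$. Summing over patterns disposes of both cases.

*Step 5: conditioning.* It remains to count realizations with $p\le s$ for which (a) fails. Their expected number is at most (8), which is $O(1)$, times the conditional probability, given (R1), that (R3) holds and (a) fails.

Each condition in (R1) has a probability that does not depend on the earlier columns. So, given (R1), the columns can be generated in order. Those in $S$ are independent standard Gaussian vectors $\xi_j$. For $j\in I_i\cup J_i$,

$$
\phi_j=\xi_j+\zeta_je_i',\qquad \zeta_j=Z_j-\langle\xi_j,e_i'\rangle .
$$

Here $\xi_j$ is a fresh standard Gaussian vector. The variable $Z_j$ is an independent standard normal, conditioned to exceed its threshold in absolute value. The $\zeta_j$ are independent.

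By (2), $Z_j^2$ is stochastically at most $H^2$ plus an exponential variable of mean $2$. Thus $\mathbb Ee^{\zeta_j^2/8}\le2\sqrt2\,e^{H^2/4}\le N^{13}$. Except with probability $(t+1)N^{13(s+K)}e^{-\delta^2m/800}$, the vector $\zeta$ has norm at most $\delta\sqrt m/10$ on $\bigcup_iI_i$ and on each $J_i$.

Now compare $\Phi_{S\cup\Omega_t}$ with the Gaussian matrix $\Xi=(\xi_j)$. On the strong false columns, the difference has Frobenius norm at most $\delta\sqrt m/10$. On the weak false columns it equals $\sum_ie_i'\zeta_{J_i}^T$. By (R3) and the disjointness of the $J_i$, this has operator norm at most $\sqrt{1.1}\,\delta\sqrt m/10$.

For small $c_0$, the singular values of $\Xi$ lie within $\delta\sqrt m/8$ of $\sqrt m$, except with probability $e^{-\Omega(m)}$. These bounds together imply (a). By (1), the remaining total $N^{19s}e^{-\Omega(m)}$ is $O(1/N)$. ∎

### C. Counting the False Atoms

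**Proposition 3 (Sufficiency).** *Assume (1) and $m\ge Csw$. With probability $1-O(1/N)$, for all admissible data, every run of Algorithm 1 stops within $2s$ iterations and satisfies*

$$
|\Omega|=O(s+sw),\qquad\|\hat x-x\|\le2\epsilon/\sqrt m .
$$

*In particular, with $\sigma=\epsilon=0$ every $s$-sparse vector is recovered exactly.*

*Proof.* Work on the event of Proposition 2, and let $|\Omega_t|\le c_0m$. A wasteful iteration $i\le t$ selects all of its strong atoms. Call their number $d_i$. Then $1\le d_i<K$, and (b) gives $\sum d_i\le2s$.

Weak atoms contribute at most $sH^2\le m/4$ to (3). Hence $u_1^2\ge m/(4d_i)\ge H^2(s+K)/d_i$, while $u_{d_i+1}<H$. If $d_i\le(s+K)^{2/3}$, then $u_1/u_{d_i+1}\ge e^{L/6}$, and so

$$
g^*\ge1-e^{-L/(6d_i)}\ge\frac{L}{L+6d_i}. \tag{9}
$$

There are three cases.

- If $d_i>\min\{(s+K)^{2/3},\sqrt{KL}\}$, then $q_i\le K=O(d_i\sqrt{K/L})$.
- Otherwise, if the cut is at a gap, then $g_i\ge\kappa g^*$. By (9), $q_i\le\kappa^{-1}q_ig_i(1+6\sqrt{K/L})$.
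- Otherwise the default is used. A single selected atom is strong, so $k_0=K$. From (9) and $g^*\le\theta\le1/2$ we get $L\le12d_i\theta$. Hence $q_i\le K\le12d_iK\theta/L$.

By (c), the first two cases contribute $O(s+s\sqrt{K/L})$ in total. The third contributes $O(sK\theta/L)$, and is absent when $k_0=1$. When $k_0=1$, every wasteful iteration also has $g_i>\theta$, so $\theta\sum q_i\le14s$. For either default, $|\Omega_t|\le2s+\sum q_i=O(s+sw)$.

The next iteration adds at most $K$ atoms, so $|\Omega_{t+1}|\le c_0m$ for large $C$. By induction these bounds hold throughout the run. Each iteration selects a strong atom, so there are at most $2s$ iterations. At the end the residual is $\Phi_{S\cup\Omega}(x-\hat x)$, and (a) gives the error bound. ∎

### D. Hiding and Forging a Gap

For the rest of this section, assume (1), $m\le csw$ and $\sigma=\epsilon=0$. We define a window width $\omega$ and a step $\lambda$ in two cases.

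- **Forging:** $k_0=1$ or $\theta\le\sqrt{L/K}$. Here $w=1/\bar\theta$. Put $\omega=2\bar\theta$ and $\lambda=\kappa\bar\theta$.
- **Hiding:** $k_0=K$ and $\theta>\sqrt{L/K}$. Here $w=K\theta/L$. Put $\omega=0$ and $\lambda=\theta/2$.

Let $d=\lceil200K/(\kappa w)\rceil$. The inequality $(s+K)\ell\le csw$ gives $w\ge\ell/c$ and $K/w\le cs/\ell$. In the forging case $K\ge Lw^2$, and in both cases $K\ge w$. It follows that

$$
200\le d\le K/8,\quad d\ell\le400cs/\kappa,\quad L/d\le\lambda,\quad K\lambda\ge\kappa w/2,\quad \log m\le2L. \tag{10}
$$

For $n\le m$, let $G_n$ be an $n\times(N-m+n)$ standard Gaussian matrix.

**Proposition 4.** *Let $s/2\le n\le m$. There is a random triple $(G,z,\Gamma)$ such that the law of $G$ is within total variation distance $N^{-1/8}$ of that of $G_n$, and the following hold on an event of probability at least $1-N^{-1/8}$.*

*(a) The vector $z$ has at most $2d$ nonzero entries, all in $\Gamma$, and $K/4\le|\Gamma|\le K$.*

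*(b) On every input close enough to $Gz$, the first iteration of Algorithm 1 selects exactly $\Gamma$.*

*(c) Given this event, $\Gamma$ and $G_\Gamma$, the other columns project to independent standard Gaussian vectors in the orthogonal complement of the span of $G_\Gamma$.*

*Proof.* Define $\tau$ and $\tau'$ by $NQ(\tau)=K/2$ and $NQ(\tau')=4K$. Then $1.7\ell\le\tau'^2\le\tau^2\le2\ell$. The *window* is $W=((1-\omega)\tau,\tau)$, which is empty in the hiding case. By (2), $\mu=\Pr(|Z|\in W)$ satisfies

$$
N\mu\le\tfrac K2\big(e^{\omega\tau(\tau+1)}-1\big)\le8K\ell/w\le\min\{K/2,\ 0.04\,d\ell\}. \tag{11}
$$

In particular $(1-\omega)\tau>\tau'$.

Reserve $2d$ disjoint lists of $M=\lceil\sqrt N\rceil$ *candidate* columns each. The other columns are *free*, and their number $N''$ is at least $0.9N$. A *block* $A$ consists of one candidate from each list.

*Step 1: the staircase.* For $h\ge1$ define $v(h)\in\mathbb R^{2d}$ by

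$$
v_j=h\tau,\qquad v_{d+j}=h^{1-j/d}\tau\qquad(1\le j\le d).
$$

Suppose $G_A$ is well conditioned. Put $z_A=(G_A^TG_A)^{-1}v(h)$ and $e_A=G_Az_A$. By (10), $\|e_A\|<1$ at $h=1$, and the norm tends to infinity with $h$. Take the least $h$ for which $\|e_A\|=1$. The correlations of the block with $e_A$ are then exactly the entries of $v$.

We have $(1-\delta)n\le\|v\|^2\le(1+\delta)n$ and $dh^2\tau^2\le\|v\|^2\le2dh^2\tau^2$. So $h\le\sqrt m$, and (10) gives

$$
h\tau\ge3\sqrt\ell,\qquad 1-h^{-1/d}\le L/d\le\lambda. \tag{12}
$$

If $G_A$ is not well conditioned, let $e_A$ be its normalized first column. In either case $e_A$ depends only on $G_A$.

*Step 2: planting.* Draw independent standard Gaussian candidates and an independent uniform block $A$. Then draw the free columns $\phi$ independently from the Gaussian law conditioned on $|\langle\phi,e_A\rangle|\notin W$. This defines $G$. Its density with respect to the law of $G_n$ is

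$$
\Lambda=M^{-2d}\sum_A(1-\mu)^{-N''}\,\mathbf 1\{|\langle\phi,e_A\rangle|\notin W\text{ for all free }\phi\}.
$$

Let $\mu_{AA'}$ be the probability that a Gaussian column falls in the windows of both $e_A$ and $e_{A'}$. Under the Gaussian law, given the candidates, $\mathbb E\Lambda=1$ and

$$
\mathbb E\Lambda^2=M^{-4d}\sum_{A,A'}\Big(\frac{1-2\mu+\mu_{AA'}}{(1-\mu)^2}\Big)^{N''}\le M^{-4d}\sum_{A,A'}e^{2N\mu_{AA'}}. \tag{13}
$$

By (10) and a union bound, every set of $4d$ candidates is well conditioned, except with probability $1/N$. Assume this while estimating (13).

Suppose $|A\cap A'|\le d/4$. The entries of $v$ on the intersection have squared norm at most $\|v\|^2/4$. Also $\sqrt n\,\|z_A-v/n\|\le2\delta$. So $\sqrt n\,z_A$ has norm at most $0.53$ on the intersection, and so does $\sqrt n\,z_{A'}$. Hence $|\langle e_A,e_{A'}\rangle|\le0.53^2+2\delta<1/3$. By (7),

$$2N\mu_{AA'}\le8Ne^{-3\tau'^2/4}\le N^{-1/4}.$$

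The remaining pairs form a fraction at most $4^dM^{-d/4}\le N^{-d/9}$ of all pairs. For them, (11) gives $e^{2N\mu_{AA'}}\le N^{0.08d}$. Since $d\ge200$, they contribute at most $N^{-6}$ to (13).

Thus $\operatorname{Var}\Lambda\le3N^{-1/4}$. The total variation distance is at most $1/N+\frac12\sqrt{3N^{-1/4}}\le N^{-1/8}$.

*Step 3: the cut.* Under the planted law, $G_A$ is well conditioned except with probability $1/N$. Given $A$ and $G_A$, the other correlations with $e_A$ are independent. The following hold except with total probability $O(N^{-1/4})$.

- All unchosen candidates have correlation below $\tau'$, because $2dM\,Q(\tau')\le N^{-1/4}$.
- All free correlations are below $3\sqrt\ell$, by (2).
- Between $K/4$ and $3K/4$ free correlations reach $\tau$, and more than $K$ reach $\tau'$. This follows from Chernoff's bound, (11) and $K\ge\ell/c$.
- Every interval $[(1-\lambda/3)a,a]$ with $a=(1-\omega)\tau(1-\lambda/3)^j\ge\tau'$, $j\ge0$, contains a free correlation.

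For the last item, (2) shows that each interval has probability at least $(\lambda\tau'/3)\,\tau Q(\tau)\ge\lambda K\ell/(4N)$ per column. There are at most $N$ intervals, and $K\lambda$ is large by (10).

On this event the first $K+1$ sorted correlations are at least $\tau'$, and at most $K$ of them are at least $\tau$. By (12), gaps between values at least $\tau$ are at most $\lambda$. By the last item, so are those among the first $K$ gaps that lie between values below $\tau$. The one remaining gap starts at $\tau$, the bottom of the staircase. Its size lies in $[\omega,\omega+\lambda/3]$.

In the forging case this gap is at least $2\bar\theta>\theta$, and all the others are at most $\kappa g^*/2$. Step 4 of the algorithm must cut there. Let $\Gamma$ be the set of columns with correlation at least $\tau$.

In the hiding case $g^*\le\theta/2$, so the default is used. Let $\Gamma$ be the first $K$ columns in the sorted order. Almost surely $u_K>u_{K+1}$.

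In both cases the choice is forced by strict inequalities, so it persists for nearby inputs. With $z=z_A$, this proves (a) and (b).

*Step 4: the remaining columns.* The event in Step 3 and the set $\Gamma$ are determined by $A$, $G_A$ and the inner products with $e_A$. Given these, the components orthogonal to $e_A$ of the columns outside $A$ are independent standard Gaussians. Condition further on $G_\Gamma$. Since $e_A$ lies in its span, (c) follows. ∎

**Proposition 5 (Necessity).** *Assume (1) and $m\le csw$. With probability $1-O(N^{-1/40})$ there is an $s$-sparse $x$ such that every run of Algorithm 1 on $y=\Phi x$, with $\epsilon=0$, reaches*

$$|\Omega\cup\operatorname{supp}x|>m.$$

*The final set therefore either misses part of the support or has more than $m$ atoms, in which case least squares does not determine $x$.*

*Proof.* Say that a vector $x$ *defeats* a matrix with $n$ rows if every run on its measurements reaches $|\Omega\cup\operatorname{supp}x|>n$. We prove the following by induction on $j$. If $n\le m$ and $n<s/2+jK/4$, then with probability at least $1-2jN^{-1/8}$ some vector with at most $2dj+\lfloor s/2\rfloor+1$ nonzero entries defeats $G_n$.

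If $n<s/2$, any vector with $\lfloor s/2\rfloor+1$ nonzero entries works. By convention this includes $n\le0$.

Otherwise take $(G,z,\Gamma)$ from Proposition 4, and condition on its event. By (c), the projected remaining columns form a copy $G^\circ$ of $G_{n-|\Gamma|}$. Since $|\Gamma|\ge K/4$, the induction hypothesis gives a vector $x^\circ$ that defeats $G^\circ$, except with probability $2(j-1)N^{-1/8}$.

Put $x=z+\eta x^\circ$ with $\eta>0$ small. By (b), the first iteration selects $\Gamma$. The residual is then $\eta G^\circ x^\circ$. The algorithm is scale invariant, so the rest of the run is a run for $G^\circ$ and $x^\circ$. Hence $x$ defeats $G$. The exceptional event and the passage from $G$ to $G_n$ each cost $N^{-1/8}$. This completes the induction.

Now take $n=m$ and $j=\lceil4m/K\rceil\le5m/K$. Then $2dj\le4000m/(\kappa w)\le s/4$. Also $s\ge4$ by (10), so the vector is $s$-sparse. The failure probability is at most $10mN^{-1/8}=O(N^{-1/40})$. ∎

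## IV. Practical Considerations

### A. Choice of Parameters

The analysis suggests one change to AMOP: when no gap is found, accept one atom instead of $K$. Take $k_0=1$, any floor $\theta\in[1/\log N,1/2]$, and $K=\lfloor m/(2C\log N)\rfloor$. None of these depends on the sparsity. Since $w\le\log N$, Proposition 3 covers every $s\le m/(2C\log N)$, at any dynamic range. A run needs at most $2s$ multiplications by $\Phi^T$. For fixed $\theta$ it selects only $O(s)$ atoms, however large the cap is compared with $s$.

### B. Scope of the Results

Condition (1) is a standing hypothesis, and we do not prove it necessary. Its exponent 10 and the other constants have not been optimized. The signals in Proposition 5 depend on $\Phi$ and have very large dynamic range, and that proposition takes $\epsilon=0$. It rules out a uniform guarantee, but does not conflict with the favorable simulations in [1]. No numerical experiments were performed here.

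## V. Conclusion

For wide Gaussian matrices satisfying (1), the cost of choosing the batch size from a gap is described, up to constants, by the single quantity $sw$. Signals can hide true gaps cheaply, which makes the published AMOP nearly quadratic in the sparsity when $K=2s$. Forging gaps costs more, which gives the exponent $3/2$ when the floor is removed. A rule that trusts only gaps of relative size above $1/\log N$, and otherwise takes one atom, recovers all sparse signals from $O(s\log N)$ measurements.

## References

[1] H. Zhang, G. Li and H. Meng, "An efficient greedy algorithm for sparse recovery in noisy environment," arXiv:0908.1826, 2009.

[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[3] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

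[4] Z. Xu, "The performance of orthogonal multi-matching pursuit under RIP," arXiv:1210.5323.

[5] J. Wang, S. Kwon, P. Li and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941.

[6] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," arXiv:0909.4359.

[7] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.

[8] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[9] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.

[10] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

[11] F. Krzakala and L. Zdeborová, "Hiding quiet solutions in random constraint satisfaction problems," *Phys. Rev. Lett.*, vol. 102, 2009.

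[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
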